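# A Short Proof of Validity and Facet Conditions for Probabilistic Partial Set Covering Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the inequalities that Wu and Küçükyavuz introduced for the submodular substructure of probabilistic partial set covering. They showed that these inequalities are valid, that they subsume the submodular inequalities, and that they define facets under two conditions. We give a short, self-contained proof of these results. Validity follows from one application of the union bound, after setting aside a suitable set of items. The facet property follows from selections of pairwise disjoint sets, together with one exceptional selection for each group of sets in the inequality. The argument also shows that the first facet condition can be dropped and the second can be weakened.

**Key words.** probabilistic set covering, submodularity, facets, union bound

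## 1. Introduction

The probabilistic partial set covering problem (PPSC), which originates in the work of Zhang et al. [8] on social networks, asks for a cheapest selection of random sets that covers at least $\tau$ items with probability at least $1-\epsilon$. Once a scenario is sampled, the sets are fixed and the number of covered items is a submodular function of the selection. A cutting plane method then needs strong linear upper bounds on this function.

Nemhauser and Wolsey [4] give such bounds for general submodular functions, and Wu and Küçükyavuz [5] study their strength in influence maximization. For PPSC, Wu and Küçükyavuz [6] introduce a larger class that exploits items common to several sets (see also [7]). The validity and strength of this class, stated in Propositions 3.4–3.7 of [6], form the main theoretical result of that paper and are the subject of this note. Their validity proof assigns a representative set to each item, using a dummy set where needed, and another representative to each group of sets. It reconciles the two assignments in a chain of twelve relations. Their facet proof evaluates three families of points by inclusion–exclusion. We know of no other proof for the whole class.

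In another line of work, Cordeau et al. [1] and Güney et al. [2] derive Benders cuts for covering problems, and the latter relate them to submodular cuts. For a single scenario, such a cut is a union bound in which a *fixed* set of items is counted separately. These cuts do not imply the inequalities of [6], as Example 2.1 shows. In contrast, we let the separately counted set depend on the selection being tested, and then the union bound yields the entire class.

Our choice of this set uses one selected member of each group. That device appears in [6], and it underlies the classical bound of Kounias [3],
$$\mathbb P\Big(\bigcup_i A_i\Big)\le\sum_i\mathbb P(A_i)-\sum_{i\ne r}\mathbb P(A_i\cap A_r).$$
Our tight selections are adapted from those of [6], which start from two members of each group. Starting from one member makes the selected sets disjoint, and it allows the groups to overlap. No result from these papers is used in our proofs.

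The note is organized as follows. In Section 2, we define the inequalities, prove their validity and compare them with the submodular inequalities. In Section 3, we prove the facet conditions and relax them. We conclude in Section 4.

## 2. Valid Inequalities from the Union Bound

We fix a scenario and omit its index. Let $V_1=\{1,\dots,n\}$ and $V_2$ be the two sides of its bipartite live-arc graph, and let $S_j\subseteq V_2$ be the set of items covered by node $j\in V_1$. We identify a selection $X\subseteq V_1$ with its incidence vector $x$, and we let
$$\sigma(X)=\Big|\bigcup_{j\in X}S_j\Big|,\qquad \mathcal S=\{(\theta,x)\in\mathbb R\times\{0,1\}^n:\theta\le\sigma(x)\}.$$
For any $W\subseteq V_2$, a covered item lies either in $W$ or in $S_j\setminus W$ for some $j\in X$. This gives the union bound
$$\sigma(X)\le |W|+\sum_{j\in X}|S_j\setminus W|. \tag{2.1}$$

The *submodular inequality* for $\bar X\subseteq V_1$ is
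$$\theta\le\sigma(\bar X)+\sum_{j\notin\bar X}\big(\sigma(\bar X\cup\{j\})-\sigma(\bar X)\big)x_j. \tag{2.2}$$
In [6], $\mathcal S$ is defined as the set of points of $\mathbb R\times\{0,1\}^n$ that satisfy all inequalities (2.2). The two definitions agree. The right-hand side of (2.2) is that of (2.1) with $W=\bigcup_{i\in\bar X}S_i$, and it equals $\sigma(X)$ when $\bar X=X$.

**Definition 2.1** (following [6]). For disjoint $B,N\subseteq V_1$, let $\mathcal U(B,N)$ be the set of items covered by every node of $B$ and by no node of $N$. Let $\eta^d=|\mathcal U(\{d\},V_1\setminus\{d\})|$. A family of triples $(C_1^k,C_2^k,n_k)$, $k=1,\dots,c$, with $c\ge0$, is *admissible* if

- $C_1^k\subseteq V_1$ and $|C_1^k|\ge2$;
- the sets $C_2^k\subseteq V_2$ are pairwise disjoint; and
- $|\mathcal U(\{i,j\},V_1\setminus C_1^k)\cap C_2^k|=n_k$ for all distinct $i,j\in C_1^k$.

We call the sets $C_1^k$ *groups*. They may overlap.

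Given an admissible family, we write
$$f(x)=\sum_{j\in V_1}|S_j|\,x_j+\sum_{k=1}^c n_k\Big(1-\sum_{j\in C_1^k}x_j\Big).$$

**Proposition 2.2.** *For every admissible family and every $D\subseteq V_1$, the inequality*
$$\theta\le f(x)+\sum_{d\in D}\eta^d(1-x_d) \tag{2.3}$$
*is valid for $\mathcal S$.*

*Proof.* The last sum is nonnegative, so it suffices to show that $\sigma(X)\le f(X)$ for each $X\subseteq V_1$. If $X$ meets $C_1^k$, pick any $r\in X\cap C_1^k$ and let $W_k=S_r\cap C_2^k$. Otherwise, let $W_k=\emptyset$. Then
$$\sum_{j\in X}|S_j\cap W_k|\ \ge\ |W_k|+n_k\big(|X\cap C_1^k|-1\big).$$
Indeed, in the first case $r$ contributes $|W_k|$ and every other node of $X\cap C_1^k$ contributes at least $n_k$. In the second case the claim reads $0\ge-n_k$. The sets $W_k$ are disjoint, so (2.1) with $W=\bigcup_kW_k$ gives
$$\sigma(X)\le\sum_{j\in X}|S_j|+\sum_{k=1}^c\Big(|W_k|-\sum_{j\in X}|S_j\cap W_k|\Big)\le f(X).\qquad\square$$

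The following example shows why $W$ must be allowed to depend on $X$.

**Example 2.1.** Let $V_1=V_2=\{1,2,3\}$, $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $S_3=\{1,3\}$. The single triple $(V_1,V_2,1)$ is admissible and yields
$$\theta\le1+x_1+x_2+x_3.$$
This inequality cuts off the point $\theta=3$, $x=(\frac12,\frac12,\frac12)$. However, each item lies in exactly two sets, so at this point $|W|+\sum_j|S_j\setminus W|x_j=3$ for every $W$. Thus the point satisfies every cut obtained from (2.1) with a fixed $W$, including all inequalities (2.2).

Next we recover the submodular inequalities, using the same choice of parameters as [6].

**Proposition 2.3.** *Every inequality (2.2) is of the form (2.3). The converse does not hold in general.*

*Proof.* Let $W=\bigcup_{i\in\bar X}S_i$ and $N(v)=\{j:v\in S_j\}$. The right-hand side of (2.2) equals
$$|W|+\sum_{j\in V_1}|S_j\setminus W|\,x_j=\sum_{j\in V_1}|S_j|\,x_j+\sum_{v\in W}\Big(1-\sum_{j\in N(v)}x_j\Big).$$
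The items $v\in W$ with $|N(v)|\ge2$ contribute the terms of the admissible family $(N(v),\{v\},1)$. The remaining items of $W$ contribute $\sum_{d\in\bar X}\eta^d(1-x_d)$, so we take $D=\bar X$. Example 2.1 proves the second statement. $\square$

## 3. Facet Conditions

The polyhedron $\operatorname{conv}(\mathcal S)$ has dimension $n+1$, because $\mathcal S$ contains $(\theta,x)$ for every binary $x$ and every $\theta\le0$. We begin with the necessary condition.

**Proposition 3.1.** *If (2.3) defines a facet of $\operatorname{conv}(\mathcal S)$, then it coincides with the inequality for $D=\emptyset$, namely*
$$\theta\le f(x). \tag{3.1}$$

*Proof.* Otherwise $\eta^d>0$ for some $d\in D$. Since (3.1) is valid, the face defined by (2.3) satisfies the two independent equations $\theta=f(x)$ and $x_d=1$. Its dimension is therefore at most $n-1$. $\square$

In [6], this condition is written as $D=\emptyset$. It must be read as above, since adding a node with $\eta^d=0$ to $D$ does not change the inequality.

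The sufficient conditions of [6] are as follows:

(i) the groups are pairwise disjoint;

(ii) each group $C_1^k$ contains distinct nodes $p_k,q_k$ such that
$$\mathcal U(\{p_k,q_k\},\emptyset)=\mathcal U(\{p_k,q_k\},V_1\setminus C_1^k)\subseteq C_2^k,$$
and $\mathcal U(\{p_k,r\},\emptyset)=\mathcal U(\{q_k,r\},\emptyset)=\emptyset$ for all $r\in V_1\setminus C_1^k$.

We need less than this. In the next proposition, (a) and (b) follow directly from (ii) and Definition 2.1, and (c) follows from (i).

**Proposition 3.2.** *Inequality (3.1) defines a facet of $\operatorname{conv}(\mathcal S)$ if each group $C_1^k$ contains distinct nodes $p_k,q_k$ such that*

(a) $|S_{p_k}\cap S_{q_k}|=n_k$;

(b) $S_{p_k}\cap S_r=\emptyset$ *for all* $r\in V_1\setminus C_1^k$;

(c) $p_k\notin C_1^l$ *for all* $l\ne k$.

*In particular, it defines a facet under conditions* (i) *and* (ii).

*Proof.* Call $X$ *tight* if $\sigma(X)=f(X)$. Consider the selections
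$$T=\{p_1,\dots,p_c\},\qquad T_j=\{j\}\cup\{p_k:j\notin C_1^k\}\quad(j\in V_1).$$
Each of them meets every group exactly once by (c), and its members cover pairwise disjoint sets of items by (b) and (c). Hence each is tight, as both $\sigma$ and $f$ equal the sum of the sizes of the selected sets. Adding $p_k$ to $T_{q_k}$ increases $\sigma$ by $|S_{p_k}|-n_k$, by (a) and (b). It increases $f$ by the same amount, by (c). Thus $T_{q_k}\cup\{p_k\}$ is also tight.

Now suppose that $\alpha_0+\sum_j\alpha_jx_j$ vanishes on all tight selections. Comparing $T_{q_k}$ with $T_{q_k}\cup\{p_k\}$ gives $\alpha_{p_k}=0$ for each $k$. Then $T$ gives $\alpha_0=0$, and $T_j$ gives $\alpha_j=0$ for each $j$. The tight selections therefore affinely span $\mathbb R^n$. The corresponding points $(\sigma(x),x)$ lie on the face defined by (3.1), so this face has dimension $n$. $\square$

This completes the proof of Propositions 3.4–3.7 of [6]. Finally, we observe that no assumption on how the groups intersect is needed.

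**Corollary 3.3.** *Inequality (3.1) defines a facet if every group with $n_k>0$ contains distinct nodes satisfying* (a) *and* (b). *In particular, condition* (ii) *alone is sufficient.*

*Proof.* Delete the triples with $n_k=0$, which leaves $f$ unchanged. We show that (c) holds for the remaining ones. Suppose that $p_k\in C_1^l$ with $l\ne k$. Every other node of $C_1^l$ shares an item with $p_k$, so $C_1^l\subseteq C_1^k$ by (b). Then $p_l\in C_1^k$, and by symmetry $C_1^k=C_1^l$. Hence $p_k$ and $q_k$ share at least $n_k$ items of $C_2^k$ and at least $n_l>0$ items of the disjoint set $C_2^l$. This contradicts (a). $\square$

**Example 3.1.** Let $S_1=\{1\}$, $S_2=\{1,2\}$ and $S_3=\{2\}$, and take the triples $(\{1,2\},\{1\},1)$ and $(\{2,3\},\{2\},1)$. Both (i) and (ii) fail. Nevertheless, (a)–(c) hold with $p_1=1$, $p_2=3$ and $q_1=q_2=2$. Therefore the resulting inequality, $\theta\le2$, defines a facet.

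## 4. Conclusions and Future Work

In this note, we derive the inequalities of [6] from the union bound and establish their facet conditions from selections with almost no overlap. The proof also covers intersecting groups. These arise in the separation routine of [6], which forms its groups from the neighborhoods $N(v)$ of individual items. A natural next step is to separate over triples with larger sets $C_2^k$, since Example 2.1 shows that they can cut off points that satisfy all the Benders cuts.
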